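# Estimating an entry of the inverse volatility matrix over its own interval of constancy

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A covariance that stays constant for $n$ days can be estimated at rate $n^{-1/2}$, however the rest of the volatility matrix moves. We ask whether the same holds for an entry of the inverse matrix. Returns on $p$ assets are taken to be independent over time, centred and Gaussian. The volatility matrix has eigenvalues in a fixed range, and its unknown regimes last at least $m$ days, with $m$ fixed. For an off-diagonal entry of the inverse, or a partial correlation, the minimax error is of order $n^{-1/2}$ when $p\le m+1$. When $d=p-m-1$ lies between $1$ and $\log n$, it lies between $n^{-1/2}(c\log n/d)^{d/4}$ and $n^{-1/2}(C\log n/d)^{d/4}$, for constants $c$ and $C$. When $p$ exceeds a sufficiently large multiple of $\log n$, no estimator is uniformly consistent. Diagonal entries behave in the same way, with $m$ in place of $m+1$. The estimator attaining the upper bounds does not locate the change-points.

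*Some key words*: Change-point; Incidental parameter; Minimax rate; Partial correlation; Precision matrix; Volatility matrix.

## 1. INTRODUCTION

Hedging and portfolio allocation depend on the inverse of the volatility matrix, also called the precision matrix. Fryzlewicz (2013) models each entry of the volatility matrix as a piecewise constant function of time with its own change-points, and his Haar–Fisz method averages each entry over its own interval. His error bound for the inverse, however, concerns intervals on which the whole matrix is constant. With many assets, such intervals may be very short, even if the entry of interest has not moved for years.

For a covariance this does not matter, since an average of products of returns is unbiased whatever the other entries do. It is therefore natural to ask whether an entry of the inverse can also be estimated at the rate given by its own interval of constancy. We have not found this question in the literature. Theory for time-varying precision matrices typically assumes that the whole matrix is smooth in time (Zhou et al., 2010) or constant over long segments (Kolar & Xing, 2012).

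In this work, we answer the question for Gaussian returns with well-conditioned volatility matrices whose regimes last at least a fixed number $m$ of days. For an off-diagonal entry, the parametric rate survives up to $m+1$ assets. In fixed dimension, each further asset costs a factor of exact order $(\log n)^{1/4}$. Uniform consistency is lost when the number of assets reaches a large multiple of $\log n$. Hence the number of days needed to reach a small fixed error grows exponentially with the number of assets, whereas for a covariance it does not grow at all.

The problem is one of incidental parameters (Neyman & Scott, 1948), and its closest relatives concern panel regressions with unit-specific coefficients. Chamberlain (1992) projects out those coefficients when each unit has more observations than regressors, which is the mechanism behind our parametric case. Graham & Powell (2012) treat equal numbers of observations and regressors, and identify common parameters from units with nearly singular designs. Our estimator borrows both ideas. Botosaru & Powell (2026) study moments of random coefficients when there are fewer observations than coefficients. Our main task is to show that, in the Gaussian model, no use of the remaining data improves on the rate obtained from nearly singular designs.

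In the stationary case, related functionals of regressions with unknown design covariance are studied by Verzelen & Gassiat (2018), Kong & Valiant (2018) and Lu (2026). Kong & Valiant (2018) show that, for well-conditioned designs, a residual variance can be estimated to any fixed accuracy from a number of observations sublinear in the dimension. The exponential requirement found here is thus an effect of non-stationarity.

## 2. THE MULTIVARIATE MODEL

Fix $K>1$ and an integer $m\ge1$. Let $\mathcal P_p$ be the set of symmetric $p\times p$ matrices with eigenvalues in $[1/K,K]$. We observe independent vectors

$$X_t\sim N(0,\Omega_t^{-1}),\qquad \Omega_t\in\mathcal P_p\qquad(t=1,\dots,n).$$

The days are divided into intervals, called regimes, on each of which $\Omega_t$ is constant. Every regime has at least $m$ days. The number of regimes, their positions and their matrices are unknown.

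For $\Omega=(\omega_{i,l})$, let $\theta(\Omega)$ be one of

$$\text{(i) }\ \omega_{1,1},\qquad\text{(ii) }\ \omega_{1,2},\qquad\text{(iii) }\ -\omega_{1,2}(\omega_{1,1}\omega_{2,2})^{-1/2}.$$

The only link between the regimes is that $\theta(\Omega_t)=\theta$ for all $t$. The minimax error is

$$R(n,p)=\inf_{\hat\theta}\,\sup E|\hat\theta-\theta|,$$

with the supremum taken over all such sequences $(\Omega_t)$.

Let $r$ be the number of assets that appear in the target, so $r=1$ in case (i) and $r=2$ otherwise. Put

$$q=p-r,\qquad d=\max(q-m+1,\,0).$$

The possible values of $\theta$ form a compact interval $\Theta$. By orthogonal invariance, case (i) also covers $w^{\rm T}\Omega w$ for any given unit vector $w$. Up to scaling, examples are the reciprocal of the minimum portfolio variance and the maximal squared Sharpe ratio for given expected returns.

For comparison, if the covariance of the first two assets is constant, the average of $X_{1,t}X_{2,t}$ has mean-square error at most $2K^2/n$, for every $p$ and $m$. A constant correlation is likewise estimable at rate $n^{-1/2}$ from the signs of these products.

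We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Unless stated otherwise, $c,C,c_1,C_1,\dots$ are positive constants that depend only on $K$ and $m$; unnumbered ones may change between occurrences.

## 3. ESTIMATION OF A CONSTANT ENTRY OF THE INVERSE

### 3·1. *Methodology and theory*

For $s\in\Theta$, define a function on $\mathbb R^r$, in the three cases respectively, by

$$
\begin{aligned}
g_s(x)&=e^{sx^2/2}\{1(1<|x|\le2)-1(|x|\le1)\},\\
g_s(x,y)&=\operatorname{sign}(xy)\,e^{sxy}\,1(|x|\le1,\ |y|\le1),\\
g_s(x,y)&=(2/\pi)\arcsin s-\operatorname{sign}(xy).
\end{aligned}
$$

We also use the Fourier integral kernel on $\mathbb R^d$,

$$D(z)=(2\pi)^{-d}\int_{|\xi|^2\le 2K\log n}\cos(\xi^{\rm T}z)\,d\xi,$$

with $D=1$ if $d=0$. Let $\ell=\min(m,q+1)$, so that $p=r+(\ell-1)+d$. The estimator is computed in four steps.

*Step* 1. Let $\mathcal T_0$ consist of all runs of $\ell$ consecutive days. Let $\mathcal T_1$ consist of all sets obtained from a run of $\ell+1$ consecutive days by deleting one interior day.

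*Step* 2. For each $S\in\mathcal T_0\cup\mathcal T_1$, stack the returns, in time order, into an $\ell\times p$ matrix $(U,Z_1,Z_2)$ whose blocks have $r$, $\ell-1$ and $d$ columns. Choose a unit vector $a$, as a measurable function of $Z_1$, with $a^{\rm T}Z_1=0$. Set

$$\psi_S(s)=g_s(U^{\rm T}a)\,D(Z_2^{\rm T}a).$$

*Step* 3. Form

$$\hat\Psi(s)=\frac1n\Big\{\ell\sum_{S\in\mathcal T_0}\psi_S(s)-\sum_{S\in\mathcal T_1}\psi_S(s)\Big\}.$$

*Step* 4. Let $\hat\theta$ minimize $|\hat\Psi(s)|$ over $\Theta$.

Step 2 combines $\ell$ days into one artificial day on which $\ell-1$ assets have zero return. The kernel then picks out artificial days on which the other $d$ nuisance assets have nearly zero return. Step 3 is a bias correction in the spirit of Quenouille (1956). In expectation, it cancels exactly the contribution of all sets that straddle a change-point.

**THEOREM 1.** *In the model of §2, for each of the targets* (i)–(iii) *and all $n\ge C$, the following hold.*

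(a) *If $d=0$, then $cn^{-1/2}\le R(n,p)\le Cn^{-1/2}$.*

(b) *If $1\le d\le\log n$, then*

$$n^{-1/2}\Big(\frac{c\log n}{d}\Big)^{d/4}\le R(n,p)\le n^{-1/2}\Big(\frac{C\log n}{d}\Big)^{d/4}.$$

*The estimator $\hat\theta$ attains both upper bounds.*

**THEOREM 2.** *In the model of §2, for each of the targets* (i)–(iii), *if $n\ge C$ and $p\ge C\log n$, then $R(n,p)\ge c$.*

For fixed $p$, the minimax rate is therefore $n^{-1/2}(\log n)^{d/4}$. Since the constants do not depend on $p$, the theorems also describe growing portfolios.

**COROLLARY 1.** *Let $n\to\infty$ and $p=p(n)$, with $K$ and $m$ fixed. Then*

(a) *$R(n,p)=O(n^{-1/2})$ if and only if $d=0$ for all large $n$;*

(b) *$R(n,p)=n^{-1/2+o(1)}$ if and only if $p=o(\log n)$;*

(c) *$R(n,p)\to0$ if $p\le c\log n$, while $R(n,p)$ stays bounded away from zero if $p\ge C\log n$.*

The lower bounds are proved with known change-points and with the whole leading $r\times r$ block of $\Omega_t$ constant. Neither piece of information improves the rates.

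### 3·2. *Origin of the lower bounds*

Rates of the form $n^{-1/2}(\log n)^{d/4}$ are familiar for Fourier kernels and very smooth densities (Davis, 1975), and Kim (2014) proves a lower bound of this type for normal location mixtures. Such bounds do not apply here. Our mixtures are over covariance matrices in a compact set, and nothing obliges an estimator of $\theta$ to estimate a density.

Let $v=e_1$ if $r=1$. If $r=2$, let $v=e_1+e_2$, one of the two portfolios in the polarization identity. Let $X$ be the $m\times p$ data matrix of a regime of $m$ days, let $Z$ consist of its last $q$ columns, and let $u=Xv$.

Adding $\epsilon vv^{\rm T}$ to $\Omega$ moves the target and, up to normalization, multiplies the likelihood by $\exp(-\epsilon|u|^2/2)$. Mixing over the nuisance entries can multiply it by functions of $Z^{\rm T}u$ and $Z^{\rm T}Z$. If $Z$ has rank $m$, these two statistics determine $|u|^2$, so the nuisance entries may be able to imitate the change in the target. When $d\ge1$, the matrices $Z$ of smaller rank form a set of codimension $d$.

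Theorem 1 measures how closely the imitation can approach this set. The proof passes from polynomial approximation to mixtures, a connection familiar from Lepski et al. (1999). For large $p$ the data stay far from the set, and Theorem 2 rests on an imitation whose error is exponentially small in $p$. Random low-rank perturbations of the precision matrix, one ingredient of that construction, also appear in the stationary lower bound of Lu (2026).

## 4. UNKNOWN INTERVAL, SPARSITY AND LIMITATIONS

### 4·1. *Current interval of constancy*

The interval on which the target is constant need not be known. The next result takes $m=1$, so that the other entries may change daily.

**COROLLARY 2.** *Let $m=1$, fix $p$, and let $\delta\in(0,1)$. Suppose that $X_t\sim N(0,\Omega_t^{-1})$ $(t=1,\dots,T)$ are independent, that $\Omega_t\in\mathcal P_p$, and that $\theta(\Omega_t)$ is constant over the last $n\ge3$ days. There is an estimator $\tilde\theta$, not depending on $n$, such that with probability at least $1-\delta$,*

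$$|\tilde\theta-\theta(\Omega_T)|\le C(\log n)^{d/4}\Big\{\frac{\log(2\delta^{-1}\log n)}{n}\Big\}^{1/2},$$

*where $C$ depends only on $K$ and $p$.*

### 4·2. *Sparse volatility matrices*

Suppose that each row of the volatility matrix has $O(\log n)$ non-zero entries and that $p$ is polynomial in $n$. If the whole matrix is constant, Theorem 1(c) of Fryzlewicz (2013) gives, under its other conditions, an error of order $n^{-1/2}\log^{3/2}n$ for the entire inverse.

Now apply Theorem 2 to a block of $\lceil C\log n\rceil$ assets and complete the matrix with an identity block. Under sparsity of the same order, a single constant entry of the inverse cannot be estimated uniformly consistently if the other entries move. This is so even when the block is known.

### 4·3. *Limitations*

We do not identify the constants in Theorem 1, or the multiple of $\log n$ at which consistency fails. The constants depend on $m$, so regime lengths that grow with $n$ are not covered. Gaussianity is used throughout. The estimator requires $K$, and we make no claim about its numerical performance.

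## A. PROOFS

Lemma 1 serves the upper bounds. Lemma 2 reduces the lower bounds to a comparison of two mixtures, which are obtained from Lemma 3 for Theorem 1 and from Lemma 4 for Theorem 2.

**LEMMA 1.** *Let the regimes have lengths $n_1,n_2,\dots$, and let $\mu_j(s)$ be the expectation of $\psi_S(s)$ for a set $S$ inside regime $j$. Then $E\hat\Psi(s)=n^{-1}\sum_jn_j\mu_j(s)$.*

*Proof.* Each set spans at most $\ell+1$ days and each regime has at least $\ell$ days, so a set meets at most two regimes, which are adjacent.

Fix a change-point and $i\in\{1,\dots,\ell-1\}$. Consider the sets with exactly $i$ members before the change-point and $\ell-i$ after it. Their data matrices all have the same distribution, and exactly one of them belongs to $\mathcal T_0$.

A set in $\mathcal T_1$ has its gap after its $i'$th member, for some $i'\in\{1,\dots,\ell-1\}$. There is one set of the required kind for each $i'\ne i$, and there are two for $i'=i$. All of them fit in the sample, since each extends at most $\ell$ days on either side of the change-point. These $\ell$ sets of weight $-1$ cancel the one set of weight $\ell$.

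Finally, the sets inside regime $j$ have total weight $\ell(n_j-\ell+1)-(\ell-1)(n_j-\ell)=n_j$. □

In Lemmas 2–4 we use $X$, $Z$, $u$ and $v$ from §3·2. Let $\phi$ be the standard normal density of $X$, and let $\|\cdot\|_{j}$ be the norm of $L^j(\phi)$. Let $\mathcal H$ be the space of symmetric $p\times p$ matrices whose leading $r\times r$ block is zero. Put

$$\kappa=\min\{1/8,\ (1-1/K)/2\},\qquad \mathcal H_\kappa=\{H\in\mathcal H:\|H\|\le\kappa\},\qquad \tau_H=-\tfrac12\operatorname{tr}(XHX^{\rm T}).$$

If $H\in\mathcal H_\kappa$ and $0\le\epsilon\le\kappa/2$, then $\Omega=I+\epsilon vv^{\rm T}+H$ belongs to $\mathcal P_p$. For a finite non-zero measure $\mu$ on $\mathcal H_\kappa$, define

$$F_{\epsilon,\mu}=e^{-\epsilon|u|^2/2}\int e^{\tau_H}\,\mu(dH),$$

and let $\mathbb P_{\epsilon,\mu}$ be the law with density proportional to $F_{\epsilon,\mu}\phi$. This is the law of one regime when $H$ is drawn from the distribution proportional to $(\det\Omega)^{-m/2}\mu(dH)$. The Hellinger distance $h$ is the $L^2$ distance between square roots of densities.

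**LEMMA 2.** *There is $c_1>0$ such that, if $n\ge m$, $0<\epsilon\le c_1$ and $h^2(\mathbb P_{0,\mu},\mathbb P_{\epsilon,\mu'})\le1/(8n)$ for some $\mu$ and $\mu'$, then $R(n,p)\ge\epsilon/8$. In particular, $R(n,p)\ge cn^{-1/2}$ for every $p$.*

*Proof.* Let the first regime have between $m$ and $2m-1$ days, and let all others have exactly $m$ days. Under the first hypothesis, the first regime has precision matrix $I$ and the others are drawn independently from $\mathbb P_{0,\mu}$. Under the second, use $I+\epsilon vv^{\rm T}$ and $\mathbb P_{\epsilon,\mu'}$.

The target is constant in time and non-random under each hypothesis. Its two values differ by $\epsilon$ in cases (i) and (ii), and by $\epsilon/(1+\epsilon)\ge\epsilon/2$ in case (iii).

The first regime contributes at most $C\epsilon^2$ to the squared Hellinger distance. The total is therefore at most $1/8+C\epsilon^2\le1/4$, and the total variation distance is at most $1/2$. The two average risks of any estimator then sum to at least $\epsilon/4$, which proves the first claim. For the second, let $\mu$ and $\mu'$ both be the point mass $\delta_0$ at zero, and take $\epsilon=cn^{-1/2}$. □

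**LEMMA 3.** *Let $d\ge1$ and let $k\ge q$ be an integer. There is a signed measure $\nu$ on $\mathcal H_\kappa$, of total variation at most $C^k$, such that*

$$\Big\|\tfrac12|u|^2-\int e^{\tau_H}\,\nu(dH)\Big\|_2\le(C_1d/k)^{d/4}.$$

*Proof.* We approximate $|u|^2$ by a polynomial in $Z^{\rm T}u$ and $Z^{\rm T}Z$, express this polynomial through monomials in $m+2$ variables, and approximate each monomial by exponentials.

*Polynomial approximation.* Let $W=ZZ^{\rm T}$. Since $q\ge m$, the unordered eigenvalues of $W$ have, under $\phi$, joint density proportional to

$$\prod_i\lambda_i^{d/2-1}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$$

(Muirhead, 1982, §3.2). This is the law of $m$ independent $\chi^2_d$ variables, reweighted by $\prod_{i<j}|\lambda_i-\lambda_j|$. The mean of the weight is at least $c$, because the $\chi_d^2$ densities are uniformly bounded for $d\ge2$. The weight itself is at most $\prod_i(1+\lambda_i)^{m-1}$.

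The density of one eigenvalue is therefore at most $Cd^{m^2}(1+\lambda)^{m-1}$ times the $\chi_d^2$ density. This is at most $C^d$ times the gamma density with shape $d/2$ and scale $4$.

Let $L_j^{(\alpha)}$ denote the Laguerre polynomials (Szegő, 1975, §5.1), and set

$$P(\lambda)=\frac{L_k^{(d/2)}(\lambda/4)}{L_k^{(d/2)}(0)}=\sum_{j=0}^k\binom kj\frac{(-\lambda/4)^j}{(d/2+1)\cdots(d/2+j)}=1-\sum_{j=1}^kp_j\lambda^j .$$

Then $|p_j|\le2^k/j!$. Under the gamma law above, the functions $L_j^{(d/2-1)}(\lambda/4)$ are orthogonal, with second moments $\binom{j+d/2-1}{j}$. Moreover,

$$L_k^{(d/2)}=\sum_{j\le k}L_j^{(d/2-1)},\qquad L_k^{(d/2)}(0)=\binom{k+d/2}{k}.$$

The second moment of $P$ under that law is thus $\binom{k+d/2}{k}^{-1}\le\Gamma(d/2+1)k^{-d/2}\le(d/k)^{d/2}$.

Put $Q=\sum_{j=1}^kp_j\,u^{\rm T}W^ju$. Since $u$ and $Z$ are independent under $\phi$,

$$\big\||u|^2-Q\big\|_2^2=E\{u^{\rm T}P(W)u\}^2\le E|u|^4\;E\operatorname{tr}P(W)^2\le(Cd/k)^{d/2}.\tag{A1}$$

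*Reduction to $m+2$ variables.* Write $\det(I-tW)^{-1}=\sum_l\sigma_lt^l$. For small $t$, this series equals $E\exp(t|Z\zeta|^2)$, where $\zeta$ is standard complex normal in $\mathbb C^q$ and $Z$ is held fixed. Separating the length and direction of $\zeta$ gives

$$\sigma_l=\binom{l+q-1}{l}E_b|Zb|^{2l},$$

with $b$ uniform on the unit sphere of $\mathbb C^q$. Next,

$$u^{\rm T}W\operatorname{adj}(I-tW)\,u=\det(I-tZ^{\rm T}Z)\;u^{\rm T}Z(I-tZ^{\rm T}Z)^{-1}Z^{\rm T}u=\sum_{i=0}^{m-1}B_it^i .$$

The middle expression shows that $B_i$ is a homogeneous polynomial of degree $i+2$ in the entries of $Z^{\rm T}u$ and $Z^{\rm T}Z$. The absolute values of its coefficients sum to at most $mq^m$. Multiplying the two series gives

$$u^{\rm T}W^ju=\sum_{i<\min(m,j)}\sigma_{j-1-i}\,B_i .$$

Each entry of $Z^{\rm T}u$ or $Z^{\rm T}Z$, and also $|Zb|^2$, equals $\tau_H$ for some $H\in\mathcal H$ with $\|H\|\le2$. Hence $Q$ is an integral, against a signed measure, of monomials

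$$\prod_{i=1}^{m+2}\frac{\tau_{H_i}^{\alpha_i}}{\alpha_i!},\qquad H_i\in\mathcal H,\quad\|H_i\|\le2,\quad\sum_i\alpha_i\le k+1.\tag{A2}$$

The monomials arising from $u^{\rm T}W^ju$ have degree $j+1$. As $q\le k$, the total variation of the measure is at most

$$\sum_{j=1}^k|p_j|\,(j+1)!\;m^2q^m\,2^{k+q}\le C^k.$$

*Approximation by exponentials.* Let $J=2k+2$ and $0<\beta\le\kappa/(2m+4)$. Let $\varphi_0,\dots,\varphi_J$ be the Lagrange polynomials for the nodes $0,1/J,\dots,1$. The absolute values of all their coefficients sum to at most

$$\sum_{i=0}^J\frac{2^JJ^J}{i!\,(J-i)!}\le(4e)^J.$$

For $j\le J$, let $\nu_j$ place at each point $\beta i/J$ a mass equal to $\beta^{-j}$ times the coefficient of $x^j$ in $\varphi_i$. Then $\int x^l\,\nu_j(dx)=1(l=j)$ for all $l\le J$.

Given a monomial (A2), integrate $\exp(\sum_ix_i\tau_{H_i})$ against $\nu_{\alpha_1}\otimes\cdots\otimes\nu_{\alpha_{m+2}}$. This measure has total variation at most $\beta^{-k-1}(4e)^{J(m+2)}$, and on its support $\sum_ix_iH_i\in\mathcal H_\kappa$. The Taylor terms of degree at most $J$ integrate to exactly (A2). Since $|\tau_{H_i}|\le|X|^2$, the Taylor remainder is at most

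$$\sum_{l>J}\frac{\{(m+2)\beta|X|^2\}^l}{l!}\le\{8(m+2)\beta\}^Je^{|X|^2/8}.$$

Also $\|e^{|X|^2/8}\|_2=2^{mp/4}\le C^k$.

Integrating over the monomials, we obtain a signed measure $\nu$ on $\mathcal H_\kappa$, of total variation at most $(C/\beta)^{k+1}$, with

$$\Big\|\tfrac12Q-\int e^{\tau_H}\,\nu(dH)\Big\|_2\le(C\beta)^{k+1}.$$

Here $C$ does not depend on $\beta$. Fix $\beta$ so that $C\beta\le1/e$. The error is then at most $e^{-k}\le(d/k)^{d/4}$, and (A1) completes the proof. □

**LEMMA 4.** *There is a constant $\epsilon_0\in(0,c_1]$ such that, for every $q\ge C$, there are measures $\mu$ and $\mu'$ on $\mathcal H_\kappa$ with $h^2(\mathbb P_{0,\mu},\mathbb P_{\epsilon_0,\mu'})\le Ce^{-cq}$.*

*Proof.* We use small constants $\gamma$, $\lambda$, $\eta$ and $\epsilon_0$, chosen in this order. Fix $\gamma>0$ with $25m\gamma+10(m\gamma)^{1/2}\le\kappa$. For $j=1,\dots,m$, put

$$G=ZZ^{\rm T}/q,\qquad\gamma_j=j\gamma,\qquad\rho_j=\det(I+\gamma_jG)^{-1},\qquad y_j=u^{\rm T}G(I+\gamma_jG)^{-1}u .$$

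*An algebraic identity.* The polynomial $t\mapsto u^{\rm T}G\operatorname{adj}(I+tG)u$ has degree at most $m-1$. Its coefficient of $t^{m-1}$ is $|u|^2\det G$, and its value at $\gamma_j$ is $y_j/\rho_j$. Lagrange interpolation therefore gives

$$A_0|u|^2=\sum_{j=1}^mA_jy_j,\qquad A_0=\det G\prod_i\rho_i,\qquad A_j=\prod_{i\ne j}\frac{\rho_i}{\gamma_j-\gamma_i}.\tag{A3}$$

Interpolating $\det(I+tG)$ at $0,\gamma_1,\dots,\gamma_m$ shows that $\det G$ is an affine function of $1/\rho_1,\dots,1/\rho_m$. Thus $A_0,\dots,A_m$ are all polynomials in $\rho=(\rho_1,\dots,\rho_m)$, with coefficients depending only on $m$ and $\gamma$.

*The mixing measures.* Choose a fixed polynomial $\Pi^*$ with coefficients so large that

$$\Pi_{\epsilon,\xi}(\rho)=\Pi^*(\rho)-\frac12\sum_{j=1}^m\{A_0(\rho)\xi_j-\epsilon A_j(\rho)\}^2$$

has non-negative coefficients whenever $|\epsilon|\le1$ and all $|\xi_j|\le1$. Then

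$$\exp\{\lambda q\,\Pi_{\epsilon,\xi}(\rho)\}=\sum_{M}w_M(\epsilon,\xi)\prod_j\rho_j^{M_j},\qquad w_M\ge0,$$

where $M$ runs over vectors of $m$ non-negative integers.

Define a finite measure $\tilde\mu_\epsilon$ as follows. Give $\xi$ Lebesgue measure on $[-\gamma,\gamma]^m$, and give $M$ the weight $w_M(\epsilon,\xi)$. Then draw independent $N(0,I_q/q)$ vectors $b_{j,i}$ $(j=1,\dots,m;\ i=0,\dots,2M_j)$. These variables determine a matrix $H\in\mathcal H$ through

$$\tau_H=\sum_{j=1}^m\Big\{(\gamma+\xi_j)^{1/2}\,u^{\rm T}Zb_{j,0}-\frac{\gamma_j}{2}\sum_{i=0}^{2M_j}|Zb_{j,i}|^2\Big\}.$$

For fixed $X$ we have $Zb_{j,i}\sim N(0,G)$. The average of $e^{\tau_H}$ over the vectors is therefore

$$\prod_j\rho_j^{M_j+1/2}\exp\{(\gamma+\xi_j)y_j/2\}.$$

Summing over $M$, we find that $\tilde F_\epsilon=e^{-\epsilon|u|^2/2}\int e^{\tau_H}d\tilde\mu_\epsilon$ equals a positive factor free of $\epsilon$, multiplied by

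$$e^{-\epsilon|u|^2/2}\int_{[-\gamma,\gamma]^m}\exp\Big[\frac12\sum_j\big\{\xi_jy_j-\lambda q(A_0\xi_j-\epsilon A_j)^2\big\}\Big]d\xi .$$

Suppose that $A_0>0$. If the integral were over $\mathbb R^m$, translating each $\xi_j$ by $\epsilon A_j/A_0$ and using (A3) would remove $\epsilon$ from this expression altogether. Hence

$$\tilde F_\epsilon=F^*\,\operatorname{pr}(\xi^*\in[-\gamma,\gamma]^m),\tag{A4}$$

where $F^*$ is a function of $X$ that is free of $\epsilon$, and the $\xi_j^*$ are independent with

$$\xi_j^*\sim N\Big(\frac{\epsilon A_j}{A_0}+\frac{y_j}{2\lambda qA_0^2},\ \frac1{\lambda qA_0^2}\Big).$$

*Restriction to $\mathcal H_\kappa$.* Let $\mu_\epsilon$ be the image of $\tilde\mu_\epsilon$ on $\mathcal H$, restricted to $\mathcal H_\kappa$. Define

$$\mathcal G=\{X:\ \text{all eigenvalues of }G\text{ lie in }[1/(2K),2K],\ \ |u|^2\le\eta q\}.$$

Fix $X\in\mathcal G$, and consider the probability measure proportional to $e^{\tau_H}\tilde\mu_\epsilon$. The ratio $F_{\epsilon,\mu_\epsilon}/\tilde F_\epsilon$ is the probability that $\|H\|\le\kappa$ under this measure.

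Given $\xi$, the probabilities of $M$ are proportional to $w_M\prod_j\rho_j^{M_j}$. Since $0<\rho_j\le1$, we can fix $\lambda$ so small that

$$E\Big\{\exp\Big(\sum_jM_j\Big)\,\Big|\,\xi\Big\}=\exp[\lambda q\{\Pi_{\epsilon,\xi}(e\rho)-\Pi_{\epsilon,\xi}(\rho)\}]\le e^{q/2}.$$

Thus $\sum_jM_j\le q$, except with probability at most $e^{-q/2}$.

Given $\xi$ and $M$, the vectors $b_{j,i}$ are independent and normal, with covariance matrices $(qI+\gamma_jZ^{\rm T}Z)^{-1}\preceq I/q$. Only the $b_{j,0}$ can have non-zero means. These have length at most

$$(2\gamma)^{1/2}\|Z\|\,|u|/q\le(4K\gamma\eta)^{1/2}\le m^{-1/2}$$

for small $\eta$. Let $V$ be the matrix whose columns are all the $b_{j,i}$. If $\sum_jM_j\le q$ and $q\ge m$, it has at most $3q$ columns.

A $q\times3q$ standard normal matrix has norm above $q^{1/2}+(3q)^{1/2}+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001). Decreasing the covariance of a centred normal vector cannot decrease the probability of a symmetric convex set (Anderson, 1955). Therefore $\|V-EV\|\le4$, and so $\|V\|\le5$, except with probability at most $e^{-q/2}$. In that case

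$$\|H\|\le m\gamma\|V\|^2+|v|\,(2m\gamma)^{1/2}\|V\|\le25m\gamma+10(m\gamma)^{1/2}\le\kappa .$$

We have shown that $F_{\epsilon,\mu_\epsilon}/\tilde F_\epsilon\ge1-2e^{-q/2}$ on $\mathcal G$.

On $\mathcal G$ we also have $A_0\ge c$, $|A_j|\le C$ and $0\le y_j\le2K\eta q$. Fix $\eta$ and $\epsilon_0$ so small that all means of the $\xi_j^*$ lie in $[-\gamma/2,\gamma/2]$ whenever $0\le\epsilon\le\epsilon_0$. Their variances are at most $C/q$. By (A4), for both $\epsilon=0$ and $\epsilon=\epsilon_0$,

$$(1-\Delta)F^*\le F_{\epsilon,\mu_\epsilon}\le F^*\quad\text{on }\mathcal G,\qquad\Delta=Ce^{-cq}.\tag{A5}$$

*Comparison of the laws.* Under any $\Omega\in\mathcal P_p$, the mean of $G$ is a multiple of $I$, with multiplier in $[1/K,K]$. By Bernstein's inequality, each entry of $G$ is within $1/(2Km)$ of its mean, except with probability at most $2e^{-cq}$. Also $|u|^2$ is stochastically at most $2K\chi^2_m$. After adjusting the constants in $\Delta$, both $\mathbb P_{0,\mu_0}$ and $\mathbb P_{\epsilon_0,\mu_{\epsilon_0}}$ therefore give $\mathcal G$ probability at least $1-\Delta$.

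By (A5), the law with the smaller normalizing constant has density at least $1-\Delta$ times that of the other on $\mathcal G$. Their total variation distance is thus at most $1-(1-\Delta)^2\le2\Delta$, and $h^2\le4\Delta$. □

*Proof of Theorem* 1. We begin with the upper bounds. Let $\Lambda\in\mathcal P_r$ have target value $\theta$, and let $E_\Lambda$ denote expectation under $N(0,\Lambda^{-1})$. In the three cases, $E_\Lambda g_s$ equals

$$
\begin{gathered}
(2\theta/\pi)^{1/2}\int_0^1\{e^{(s-\theta)(x+1)^2/2}-e^{(s-\theta)x^2/2}\}\,dx,\\
\frac{2(\det\Lambda)^{1/2}}{\pi}\int_0^1\!\!\int_0^1\sinh\{(s-\theta)xy\}\,e^{-(\Lambda_{1,1}x^2+\Lambda_{2,2}y^2)/2}\,dx\,dy,\\
(2/\pi)(\arcsin s-\arcsin\theta).
\end{gathered}
$$

Each has the sign of $s-\theta$ and modulus at least $c|s-\theta|$. Both $g_s$ and $\partial g_s/\partial s$ are bounded uniformly over $s\in\Theta$.

Write $\tilde u=U^{\rm T}a$ and $z=Z_2^{\rm T}a$. Suppose first that $S$ lies inside regime $j$. Given $Z_1$, the rows of $(U,Z_2)$ are independent and normal. Their means are the same linear function of the corresponding rows of $Z_1$, and their common precision matrix is a principal submatrix $\tilde\Omega$ of that of the regime.

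Since $a^{\rm T}Z_1=0$ and $|a|=1$, we have $(\tilde u,z)\sim N(0,\tilde\Omega^{-1})$. In particular, the law of $\tilde u$ given $z=0$ is $N(0,\Lambda_j^{-1})$, where $\Lambda_j$ is the leading $r\times r$ block of the precision matrix. The density $f_j$ of $z$ at zero is at least $(2\pi K)^{-d/2}$; we set $f_j=1$ if $d=0$.

Let $d\ge1$. Given $\tilde u$, the vector $z$ is normal with covariance at least $I/K$. By Fourier inversion, $E\{D(z)\mid\tilde u\}$ differs from the conditional density of $z$ at zero by at most

$$(2\pi)^{-d}\int_{|\xi|^2>2K\log n}e^{-|\xi|^2/(2K)}d\xi\le K^{d/2}n^{-1/2}.$$

Put $\Psi(s)=n^{-1}\sum_jn_jf_jE_{\Lambda_j}g_s$. Using Lemma 1, we obtain

$$\sup_s|E\hat\Psi(s)-\Psi(s)|\le CK^{d/2}n^{-1/2},\qquad\Psi(\theta)=0,\qquad|\Psi(s)|\ge c(2\pi K)^{-d/2}|s-\theta|.\tag{A6}$$

These statements also hold for $d=0$, when there is no bias.

Now let $S$ be any set, possibly straddling a change-point. Given $(U,Z_1)$, the rows of $Z_2$ are independent and normal with covariances at least $I/K$, so $z$ is normal with covariance at least $I/K$. For $d\ge1$, Plancherel's identity gives

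$$ED(z)^2\le\Big(\frac K{2\pi}\Big)^{d/2}(2\pi)^{-d}\,\frac{(2\pi K\log n)^{d/2}}{\Gamma(d/2+1)}\le V_d,\qquad V_d=\Big(\frac{C\log n}{d}\Big)^{d/2}.$$

Set $V_0=1$. Each set overlaps at most $C$ others, so $\hat\Psi(s)$ and $\hat\Psi'(s)$ have variances at most $CV_d/n$. Apply the inequality $\sup_s|f(s)|\le|f(\theta)|+\int_\Theta|f'|$ to $f=\hat\Psi-E\hat\Psi$. This gives

$$E\sup_s|\hat\Psi(s)-E\hat\Psi(s)|\le C(V_d/n)^{1/2}.$$

The definition of $\hat\theta$ implies that $|\Psi(\hat\theta)|\le2\sup_s|\hat\Psi(s)-\Psi(s)|$. By (A6),

$$E|\hat\theta-\theta|\le C(2\pi K)^{d/2}\,(K^{d/2}+V_d^{1/2})\,n^{-1/2}.$$

Since $d\le\log n$, both upper bounds follow.

The lower bound in (a) is part of Lemma 2. For (b), let $k=\lfloor c_2\log n\rfloor$, with $c_2$ chosen below. If $q>k$, then $d\ge q/m>c_2(\log n)/m$. The claim then follows from $R(n,p)\ge cn^{-1/2}$ on taking the lower constant in (b) small enough.

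Suppose that $q\le k$. Take $\nu=\nu^+-\nu^-$ from Lemma 3, where we may assume that $C_1\ge1$, and put

$$B^\pm=\int e^{\tau_H}d\nu^\pm,\qquad\Delta=(C_1d/k)^{d/4}\ge e^{-k}.$$

On $\mathcal H_\kappa$ we have $e^{\tau_H}\le e^{|X|^2/16}$, so $\|B^\pm\|_4\le C^k$. Let $\mu=\delta_0+\epsilon\nu^-$ and $\mu'=\delta_0+\epsilon\nu^+$. Then

$$F_{0,\mu}=1+\epsilon B^-,\qquad F_{\epsilon,\mu'}=e^{-\epsilon|u|^2/2}(1+\epsilon B^+).$$

For $x,y\ge0$, we have $|e^{-y}(1+x)^{1/2}-1-x/2+y|\le(x+y)^2/2$. Consequently

$$\Big|F_{\epsilon,\mu'}^{1/2}-F_{0,\mu}^{1/2}-\frac\epsilon2\Big(B^+-B^--\frac{|u|^2}2\Big)\Big|\le\epsilon^2(B^++B^-+|u|^2)^2 .$$

Since $\|F_{0,\mu}^{1/2}\|_2\ge1$, normalizing the two square roots at most doubles their distance. Lemma 3 now gives, for some $C_2\ge1$,

$$h(\mathbb P_{0,\mu},\mathbb P_{\epsilon,\mu'})\le2(\epsilon\Delta+C_2^k\epsilon^2).$$

Choose $c_2$ so that $(e^2C_2)^k\le n^{1/2}$, and take $\epsilon=n^{-1/2}/(12\Delta)$. Then $\epsilon\le n^{-1/4}\le c_1$ for $n\ge C$, and $h\le n^{-1/2}/3$. Lemma 2 yields

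$$R(n,p)\ge\frac{1}{96}\,n^{-1/2}\Big(\frac{k}{C_1d}\Big)^{d/4}.$$

As $d\ge1$, the numerical factor can be absorbed into the constant in (b). □

*Proof of Theorem* 2. If $p\ge C\log n$ with $C$ large enough, the bound in Lemma 4 is at most $1/(8n)$. Lemma 2 gives $R(n,p)\ge\epsilon_0/8$. □

*Proof of Corollary* 1. The error $R(n,p)$ is non-decreasing in $p$, since independent standard normal coordinates can be appended to the data. Part (a) follows from Theorem 1 with $d=0$ and $d=1$.

Since $x\log(C/x)\to0$ as $x\to0$, the upper bound in Theorem 1 gives the sufficiency in (b) and the first half of (c). The second half of (c) is Theorem 2.

Finally, suppose that $p\ge\alpha\log n$ along a subsequence, for some $\alpha>0$. Reduce the dimension until $d=\lfloor\alpha'\log n\rfloor$, for a sufficiently small $\alpha'\in(0,\alpha)$. Theorem 1 gives $R(n,p)\ge n^{-1/2}2^{d/4}$, which proves the necessity in (b). □

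*Proof of Corollary* 2. We intersect confidence intervals, as in Goldenshluger & Nemirovski (1997). For each $j\ge1$ with $2^j\le T$, put

$$N_j=\lceil8\log(2j^2/\delta)\rceil,\qquad\varepsilon_j=Cj^{d/4}(N_j/2^j)^{1/2}.$$

Form $N_j$ disjoint groups of $\lfloor2^j/N_j\rfloor$ days from the last $2^j$ days, and compute $\hat\theta$ on each. Let $I_j$ be the closed interval of radius $\varepsilon_j$ about the median of these estimates. If the groups are too small for Theorem 1 to apply, take $I_j=\Theta$, whose length is at most $2\varepsilon_j$ when $C$ is large. Let $\tilde\theta$ be the midpoint of the last non-empty intersection $I_1\cap\cdots\cap I_j$.

Suppose that $2^j\le n$ and that the groups are large enough. By Theorem 1 and Markov's inequality, each estimate is within $\varepsilon_j$ of $\theta(\Omega_T)$ with probability at least $3/4$. By Hoeffding's inequality, $I_j$ misses $\theta(\Omega_T)$ with probability at most $e^{-N_j/8}\le\delta/(2j^2)$.

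With probability at least $1-\delta$, all intervals up to $j^*=\lfloor\log_2n\rfloor$ therefore contain $\theta(\Omega_T)$. On this event $\tilde\theta\in I_{j^*}$, and its error is at most $2\varepsilon_{j^*}$. □

## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Am. Math. Soc.* **6**, 170–176.

BOTOSARU, I. & POWELL, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.

CHAMBERLAIN, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* **60**, 567–596.

DAVIDSON, K. R. & SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam: North-Holland, pp. 317–366.

DAVIS, K. B. (1975). Mean square error properties of density estimates. *Ann. Statist.* **3**, 1025–1030.

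FRYZLEWICZ, P. (2013). High-dimensional volatility matrix estimation via wavelets and thresholding. *Biometrika* **100**, 921–938.

GOLDENSHLUGER, A. & NEMIROVSKI, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Meth. Statist.* **6**, 135–170.

GRAHAM, B. S. & POWELL, J. L. (2012). Identification and estimation of average partial effects in "irregular" correlated random coefficient panel data models. *Econometrica* **80**, 2105–2152.

KIM, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli* **20**, 1802–1818.

KOLAR, M. & XING, E. P. (2012). Estimating networks with jumps. *Electron. J. Statist.* **6**, 2069–2106.

KONG, W. & VALIANT, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

LEPSKI, O., NEMIROVSKI, A. & SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Prob. Theory Rel. Fields* **113**, 221–253.

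LU, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

MUIRHEAD, R. J. (1982). *Aspects of Multivariate Statistical Theory*. New York: Wiley.

NEYMAN, J. & SCOTT, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* **16**, 1–32.

QUENOUILLE, M. H. (1956). Notes on bias in estimation. *Biometrika* **43**, 353–360.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Providence, RI: American Mathematical Society.

VERZELEN, N. & GASSIAT, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* **24**, 3683–3710.

ZHOU, S., LAFFERTY, J. & WASSERMAN, L. (2010). Time varying undirected graphs. *Mach. Learn.* **80**, 295–319.
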